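\documentclass[10pt,letterpaper,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Accuracy limit of adaptive quantum tomography with slightly misaligned measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Gill-Massar bound assumes that measurements are performed exactly as intended. We study single-copy tomography of a $d$-dimensional state from $N$ copies when each measurement may deviate from its setting within a known tolerance $\eta$, for instance through a unitary misalignment of size $\eta$ in operator norm. The deviation may depend on the setting and on earlier outcomes. For $\eta\le1/[d\ln^3(ed)]$, we prove that the minimax mean squared trace distance is $\min\{1,\,d^3/N+d^2\eta/\sqrt N+\eta^2\}$, up to universal constants. The same law governs the worst-case mean infidelity over states with spectrum bounded away from zero, once $\eta$ and $1/N$ are small enough. Thus the error floor need not grow with the dimension, but reaching it takes of order $d^4/\eta^2$ copies. The law is attained by low-rank rotations of the eigenbasis of a previous estimate. Adaptation is essential: for $\eta\le d^{-3/2}$, every nonadaptive method using $d^4/\eta^2$ copies is worse by a factor of order at least $d/\ln^2d$. With ideal measurements, by contrast, adaptation does not improve the minimax rate in trace distance.
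\end{abstract}

\maketitle

{\it Introduction.---} High-dimensional quantum systems (qudits) are certified by tomography, whose accuracy is limited both by the number $N$ of copies and by the calibration of the apparatus. The first limitation is well understood. For single-copy measurements, the asymptotic mean infidelity of a full-rank state is at least the Gill-Massar value $(d^2-1)(d+1)/(4N)$ \cite{GM}. This value is attained for qubits \cite{Hou}, and the high-accuracy quantum tomography (HAQT) of Pereira {\it et al.} approaches it within a factor of two in every dimension \cite{HAQT}. The optimal squared trace distance is also of order $d^3/N$, and no adaptation is needed to attain it \cite{GKKT,Chen}.

The second limitation is much less understood. In the ten-dimensional experiment of Ref.~\cite{HAQT}, the infidelity stopped decreasing at the largest ensemble, which was attributed to errors such as misalignment. Similar floors occur for qubits \cite{Mahler}. Rosset {\it et al.} quantified the effect of misaligned Pauli measurements for infinite ensembles, and asked how it combines with finite statistics \cite{Rosset}. Later works treat the stability of a particular algorithm \cite{BKF} and the effect of detector noise on adaptive methods \cite{Aasen}. Closest to our question, Aliakbarpour {\it et al.} showed that corrupting a fraction $\gamma$ of the outcomes forces a trace distance of order $\gamma\sqrt d$ on nonadaptive methods \cite{ABCL}. Self-calibration can remove errors, but it requires a parametric model of them \cite{Quesada}. To our knowledge, no counterpart of the Gill-Massar bound is known for an apparatus specified only by an alignment tolerance $\eta$.

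Here, we obtain such a bound and attain it up to a universal constant, for all $N$, whenever $\eta\le1/[d\ln^3(ed)]$. The errors are allowed to drift arbitrarily within the tolerance. We first show that the HAQT bases can turn the squared misalignment $\eta^2$ into an error of order $d\eta^2$. We then introduce a family of adaptive bases that removes any desired part of this amplification at the price of more copies. Finally, we prove that no single-copy method pays a lower price.

{\it Tomography with misaligned measurements.---} For each copy of an unknown state $\rho$, a tomographic method selects a {\it setting}, that is, a positive operator-valued measure (POVM) $\{E_i\}$ with finitely many outcomes. The choice may be random and may depend on earlier outcomes. The apparatus performs another POVM $\{E_i'\}$. We only assume that $E_i=K_i^\dagger K_i$ and $E_i'=K_i'^\dagger K_i'$ for some, possibly rectangular, matrices with
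\begin{equation}
\Big\|\sum_i(K_i'-K_i)^\dagger(K_i'-K_i)\Big\|\le\eta^2 .
\label{model}
\end{equation}
This is the Bures notion of distance between measurement channels \cite{KSW}. It covers every misalignment $E_i'=W^\dagger E_iW$ with $W$ unitary and $\|W-\openone\|\le\eta$. It also covers arbitrary readout failures of probability $\eta^2/2$. The error may be random, and may depend on $\rho$, on the current setting, and on the whole past. We call it {\it static} if it is a fixed function of the setting. The tolerance $0<\eta\le1$ is known.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $c,C$ for positive universal constants whose values may change. The accuracy of an estimate $\hat\rho$ is measured by the infidelity $I(\rho,\hat\rho)=1-\|\sqrt\rho\sqrt{\hat\rho}\|_1^2$ or by the trace distance. For the latter, the best possible guarantee is
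\begin{equation}
{\cal R}=\inf_{\rm methods}\ \sup_{\rho,\ {\rm errors}}\E\|\hat\rho-\rho\|_1^2 .
\end{equation}

Let us first see how errors are amplified. Apart from the eigenbasis itself, each HAQT basis splits the levels into pairs $(j,l)$ and projects onto $(\ket j\pm i^\alpha\ket l)/\sqrt2$. Let $d$ be even, and let $\rho$ be diagonal, with eigenvalue $3/(2d)$ on half of the levels and $1/(2d)$ on the other half. Rotating a pair with one level in each half by an angle $\eta$ simulates a coherence of modulus $\sin(2\eta)/(2d)$ and arbitrary phase. The pairs of a basis are disjoint, so all of them can be rotated at once. Choose the phases to form a Fourier matrix. For $\eta\le(2d)^{-1/2}$, these static errors give exactly the ideal statistics of a state $\rho'$ with
\begin{equation}
\|\rho'-\rho\|_1^2=\frac d8\sin^2(2\eta).
\end{equation}
Hence these bases have a floor of order $d\eta^2$, even when they are built on the exact eigenbasis.

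The way around this floor is a rigidity property of projective measurements. If $\{E_i\}$ measures an orthonormal basis and $A=\sum_ia_iE_i$ with real $a_i$, then Eq.~\eqref{model} implies \cite{SM}
\begin{equation}
\Big|\sum_ia_i\Tr[\rho(E_i'-E_i)]\Big|\le\eta\|[A,\rho]\|_1+2\eta^2\|A\| .
\label{rigid}
\end{equation}
We therefore look for bases whose observables reveal many coherences of $\rho$ and yet have a commutator with $\rho$ of low rank.

Let $\sigma=\sum_{j=1}^d\lambda_j\ket j\bra j$ be a previous estimate, with $\lambda_1\ge\dots\ge\lambda_d$. A {\it star} consists of a set $G$ of $g\ge1$ levels, called leaves, and a unit vector $\ket w$ orthogonal to them, called the center. Let $P_G$ project onto the leaves, and put $\ket s=g^{-1/2}\sum_{l\in G}\ket l$. A balanced beam splitter between the modes $\ket s$ and $\ket w$ maps the leaves to the orthonormal vectors
\begin{equation}
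\ket{u_l}=F\ket l+\frac{\ket w}{\sqrt{2g}},\qquad l\in G,
\label{star}
\end{equation}
where $F=P_G-(1-2^{-1/2})\ket s\bra s$. To the outcome $\ket{u_l}$ we assign the matrix
\begin{equation}
Y_l=\sqrt{2g}\,F^{-1}\ket l\bra w,
\end{equation}
where $F^{-1}=P_G+(\sqrt2-1)\ket s\bra s$. If $\ket w$ is multiplied by a uniformly random power of $i$, the ideal mean of $Y_l$ is $P_G\rho\ket w\bra w$. One star thus estimates $g$ coherences, although it rotates only two modes.

We now arrange stars into bases. Fix $k\in\{1,\dots,d\}$, put $m=\lceil d/k\rceil$, and split the levels into consecutive groups $G_1,\dots,G_k$ of at most $m$ levels. A basis is labeled by $r\in\{1,\dots,k\}$, $t\in\{1,\dots,m\}$ and $\alpha\in\{0,1,2,3\}$. For each pair $a\le b$ with $a+b\equiv r\pmod k$, it contains the star
\begin{equation}
\ket w=i^\alpha\ket j,\qquad G=\{l\in G_b:l>j\},
\label{forest}
\end{equation}
where $j$ is the $t$th level of $G_a$. The star is omitted if $j$ does not exist or $G$ is empty. These stars occupy disjoint levels, and we complete their vectors to a basis. Every pair $j<l$ occurs as center and leaf for exactly one $(r,t)$. Including the eigenbasis, there are at most $8d+1$ bases. The pairing of groups is the round-robin pairing of Ref.~\cite{HAQT}, and for $k=d$ the stars reduce to its two-level superpositions.

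The parameter $k$ sets the balance between precision and robustness. The statistical error of linear inversion is at most of order $d^4/(kN)$. Each level is the center of at most $k$ leaf sets, and this limits the leading systematic error to order $k\eta^2$ \cite{SM}. For $k=\min\{d,\lceil d^2/(\eta\sqrt N)\rceil\}$, both expressions are bounded by
\begin{equation}
{\cal E}=\frac{d^3}{N}+\frac{d^2\eta}{\sqrt N}+\eta^2 .
\label{law}
\end{equation}

{\it Results.---} Our main result is that Eq.~\eqref{law} is the accuracy limit. Let $d\ge2$ and $\Lambda=\ln^3(ed)$. Complete proofs are given in the Supplemental Material.

\medskip\noindent{\bf Theorem 1.} {\it For all $N$ and $\eta$, an adaptive method with projective measurements gives
\[
{\cal R}\le C({\cal E}+\Lambda^2d^2\eta^4).
\]
If $\eta\le1/d$ or $N\le\eta^{-6}$, then ${\cal R}\ge c\min\{1,{\cal E}\}$. In particular, if $\eta\le1/(\Lambda d)$ or $N\le\eta^{-6}/\Lambda^4$, then
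\[
c\min\{1,{\cal E}\}\le{\cal R}\le C\min\{1,{\cal E}\}.
\]}

The upper bound holds for states of every rank and spectrum. It uses randomized stars and $O(\log N)$ stages of linear inversion. The lower bound applies to all adaptive single-copy POVMs. For the infidelity we work with full-rank states, as in the Gill-Massar bound, and the bases \eqref{forest} suffice.

\medskip\noindent{\bf Theorem 2.} {\it Let $0<\lambda\le1/(4d)$, and let $\eta$ and $1/N$ be sufficiently small in terms of $d$ and $\lambda$. Then the minimax mean infidelity over the states $\rho\ge\lambda\openone$ lies between $c\,{\cal E}$ and $C{\cal E}$, with constants independent of $d$ and $\lambda$. The upper bound is attained by a two-stage method that uses at most $8d+1$ bases per stage and does not depend on $\lambda$.}\medskip

The law \eqref{law} has three regimes. The Gill-Massar scaling persists until $N\sim d^2/\eta^2$, where the error reaches the floor $d\eta^2$ of the two-level bases. Beyond this point the error can still be reduced by enlarging the stars, but only as $1/\sqrt N$. At $N\sim d^4/\eta^2$ it reaches the dimension-independent floor $\eta^2$.

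The lower bound in the intermediate regime comes from the Gill-Massar inequality. One setting carries only of order $d$ units of normalized Fisher information about $d^2$ parameters. We show that an error of small operator norm can cancel most of this signal. We then show that the cancellation can be maintained while the method learns about the state. For projective settings, the errors that we construct are purely unitary.

The stars must be built on an estimate of the state. Our last result shows that no fixed choice of settings can replace this adaptation.

\medskip\noindent{\bf Theorem 3.} {\it Suppose that the settings are chosen independently of the outcomes and that $N\le d\eta^{-4}$. Then, for some state and some static error,
\[
\E\|\hat\rho-\rho\|_1^2\ge c\min\Big\{1,\frac{d\eta^2}{\ln^2(e+N\eta^2)}\Big\}.
\]}

For $\eta\le d^{-3/2}$ and $N=\lfloor d^4/\eta^2\rfloor$, Theorem 1 gives ${\cal R}\le C\eta^2$, while Theorem 3 gives at least $c\,d\eta^2/\ln^2d$. The equivalence of adaptive and nonadaptive tomography in trace distance \cite{Chen} therefore breaks down under arbitrarily small misalignment.

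{\it Conclusions.---} We have determined, up to constants and in the ranges stated above, how ensemble size, dimension and alignment tolerance jointly limit single-copy tomography. Stagnation at $d\eta^2$ is a property of the bases employed, and adaptive bases can overcome it at a cost in copies that we have shown to be optimal.

Several questions remain open. We do not know whether the term $d^2\eta^4$ is necessary when $\eta>1/d$ and $N>\eta^{-6}$. Our lower bound for adaptive methods uses errors that change during the run, so static errors might allow a better intermediate regime. Theorem 2 is not uniform as eigenvalues approach zero. Finally, we have not optimized the constants, which will decide the gain in moderate dimensions.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental Material}\end{center}

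\section{Sensitivity of the star bases}

{\it Proof of Eq.~\eqref{rigid}.---} Stack the $K_i$ and the $K_i'$ into isometries $V$ and $V'=V+\Delta$, so that $\|\Delta\|\le\eta$. Let $\hat A$ act as $a_i$ on the $i$th block. Since $K_i=K_iE_i$, we have $\hat AV=VA$. Since $V'$ is an isometry, $V^\dagger\Delta=iH-\Delta^\dagger\Delta/2$ with $H$ Hermitian and $\|H\|\le\eta$. Therefore
\[
\sum_ia_i(E_i'-E_i)=V'^\dagger\hat AV'-A=i[A,H]+\Delta^\dagger\hat A\Delta-\tfrac12(A\Delta^\dagger\Delta+\Delta^\dagger\Delta A).
\]
Taking the trace against $\rho$ and using $\Tr(\rho[A,H])=\Tr(H[\rho,A])$ proves the claim. $\square$

\medskip
A {\it design} is a random orthonormal basis $\{\ket{u_i}\}$ with Hermitian matrices $\Xi_i$, called snapshots, such that $\E\sum_i\bra{u_i}\rho\ket{u_i}\Xi_i=\rho$ for all $\rho$. For each copy we draw the basis afresh and record the snapshot $\Xi$ of the observed outcome. For Hermitian $L$, put $A_L=\sum_i\Tr(L\Xi_i)\ket{u_i}\bra{u_i}$. By Eq.~\eqref{rigid}, for any state $\sigma$ determined by the past,
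\begin{equation}
\big|\Tr\big[L(\E[\Xi\,|\,{\rm past}]-\rho)\big]\big|\le\eta\,\E\|[A_L,\sigma]\|_1+2\eta\,(\eta+\|\rho-\sigma\|_1)\,\E\|A_L\| .
\label{bias}
\end{equation}
The error of an average of $n$ snapshots is the average of these conditional biases plus an average of martingale differences. In any Hilbert norm, the mean square of the latter is at most $1/n$ times the largest mean square of a snapshot.

Stars interfere one reference mode with many others, as do the Fisher-symmetric measurements for pure states \cite{Li}. What we need from the particular choice \eqref{star} is the commutator bound in part (b) below.

\medskip\noindent{\bf Lemma 1.} {\it (a) We have $\|Y_l\|_2^2\le4g$. The average of $\sum_{l\in G}\bra{u_l}\rho\ket{u_l}Y_l$ over the four centers $i^\alpha\ket w$ is $P_G\rho\ket w\bra w$.

(b) Suppose that the center and the leaves involve only levels $\ge j$. For any matrix $B$, let $a_l=2\operatorname{Re}\Tr(BY_l)$ and $A=\sum_{l\in G}a_l\ket{u_l}\bra{u_l}$. Then $\|[A,\sigma]\|_1\le24\lambda_j\|\bra wBP_G\|$.}

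\medskip{\it Proof.---} The norm bound follows from $\|F^{-1}\|=\sqrt2$. The phase average keeps only the term $\bra lF\rho\ket w/\sqrt{2g}$ of $\bra{u_l}\rho\ket{u_l}$, and $\sum_lF^{-1}\ket l\bra lF=P_G$. This gives (a).

For (b), write $\ket{u_l}=\ket l+\ket v/\sqrt g$, where $\ket v=2^{-1/2}\ket w-(1-2^{-1/2})\ket s$ has norm less than one. With $D=\sum_la_l\ket l\bra l$,
\[
A-D=D\ket s\bra v+\ket v\bra sD+\bra sD\ket s\,\ket v\bra v .
\]
Thus $\|A-D\|_1\le3\|D\ket s\|$, and $\|D\ket s\|^2=g^{-1}\sum_la_l^2\le8\|\bra wBF^{-1}\|^2\le16\|\bra wBP_G\|^2$. Finally, $D$ commutes with $\sigma$ and $A-D$ is supported on levels $\ge j$. Hence $\|[A,\sigma]\|_1\le2\lambda_j\|A-D\|_1$. $\square$

\section{Upper bound for the infidelity}

We use the following design. With probability $1/2$, measure the eigenbasis of $\sigma$, with snapshots $2\ket j\bra j$. Otherwise choose $(r,t,\alpha)$ uniformly in Eq.~\eqref{forest}. The snapshot is then $2km(Y_l+Y_l^\dagger)$ for the outcome $\ket{u_l}$, and zero for the completing vectors. By Lemma 1(a), this is a design. Note that $km\le2d$.

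For $\sigma>0$, define the Hilbert norm
\[
\|\Delta\|_\sigma^2=\sum_{j,l}\frac{2|\Delta_{jl}|^2}{\lambda_j+\lambda_l}=\max\big\{[\Tr(L\Delta)]^2:L=L^\dagger,\ \Tr(\sigma L^2)\le1\big\}.
\]
The fidelity of two states is attained by a projective measurement \cite{FC}. If $p$ and $q$ are its outcome distributions for $\rho>0$ and $\hat\rho$, then
\[
I(\rho,\hat\rho)\le\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\sum_i\frac{(q_i-p_i)^2}{p_i}\le\|\hat\rho-\rho\|_\rho^2 .
\]
The last step uses the observable $L$ with values $q_i/p_i-1$.

In the first stage we apply the design, built on the computational basis, to $\lfloor N/2\rfloor$ copies. Let $\sigma$ be a state closest in trace norm to the average snapshot, and put $\delta=\|\sigma-\rho\|_1$. The snapshots are bounded in terms of $d$, so Eq.~\eqref{rigid} and Azuma's inequality give $\E\delta^4\le C_d(N^{-2}+\eta^4)$. Here and below, subscripts show what a constant depends on. In the second stage we apply the design built on $\sigma$ to the remaining copies. We output the state closest to the average snapshot in the norm $\|\cdot\|_\sigma$, or $\sigma$ itself if $\sigma$ is singular.

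Let $\rho\ge\lambda\openone$ and $\eta^2\le\lambda$. The event $\delta>\lambda/2$ has probability at most $C_{d,\lambda}(N^{-2}+\eta^4)$. Outside this event, $\rho/2\le\sigma\le2\rho$, so $\|\cdot\|_\rho^2\le2\|\cdot\|_\sigma^2$. The final projection does not increase the error in $\|\cdot\|_\sigma$. It remains to bound the fluctuations and the bias.

By Eq.~\eqref{model}, the actual probability of an outcome $\ket u$ is at most $(\bra u\rho\ket u^{1/2}+\eta)^2\le8\bra u\sigma\ket u$. For a leaf of a star centered at level $j$, this is at most $8\lambda_j$, while $\|Y_l+Y_l^\dagger\|_\sigma^2\le16m/\lambda_j$. There are $d(d-1)/2$ center-leaf pairs. Hence
\[
\E\|\Xi\|_\sigma^2\le Cd+C\,km\cdot m\cdot d^2\le Cd^4/k .
\]
Now let $\Tr(\sigma L^2)\le1$. Each level is the center of at most $k$ disjoint leaf sets. Lemma 1(b) and two applications of the Cauchy-Schwarz inequality give
\[
\E\|[A_L,\sigma]\|_1\le24\sum_j\lambda_j\sum_G\|\bra jLP_G\|\le24\sqrt k\sum_j\lambda_j\|L\ket j\|\le24\sqrt k .
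\]
Also $\|A_L\|\le C_{d,\lambda}$. Using Eq.~\eqref{bias} and averaging over the first stage, we obtain
\begin{equation}
\E\,I(\rho,\hat\rho)\le C\Big(\frac{d^4}{kN}+k\eta^2\Big)+C_{d,\lambda}\Big(\frac1N+\eta^2\Big)^2 .
\end{equation}
With the value of $k$ given before Eq.~\eqref{law}, the first term is at most $C{\cal E}$. The second is at most ${\cal E}$ once $\eta$ and $1/N$ are small enough. This proves the upper bound in Theorem 2.

\section{Upper bound for the trace distance}

To cover all states and larger $\eta$, we must control the last term of Eq.~\eqref{bias}. We do so by spreading each center over many levels.

{\it The design.---} For $0\le a\le\log_2d$, let $I_a=\{j\le d:2^a\le j<2^{a+1}\}$, and put
\[
n_a=\lceil|I_a|/2\rceil,\qquad k_a=\min\{k,n_a\},\qquad m_a=\lceil d/k_a\rceil .
\]
Then $n_a\le2^a$ and $n_am_a\le2d^2/k$. With probability $1/2$, measure the eigenbasis as before. Otherwise choose an index $a$, with overall probability $\pi_a\propto2^{a/2}$. Thus $\sum_a\pi_a=1/2$ and $\pi_a\ge c\sqrt{2^a/d}$.

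Given $a$, choose a uniformly random subset $J\subseteq I_a$ of size $n_a$. Split $\{2^a,\dots,d\}\setminus J$ into $k_a$ leaf sets $G_b$ of size at most $m_a$. As centers, take Haar-random orthonormal vectors $\ket{w_1},\dots,\ket{w_{k_a}}$ in the span of $J$. Omit empty stars, and complete the vectors of the others to a basis.

For $j\in I_a$ and $l>j$, the probability that $j\in J$ and $l\notin J$ is at least $1/4$. Let $M_{lj}$ be its inverse, and set all other entries of $M$ to zero. The snapshot of the outcome $\ket{u_l}$ is
\[
\Xi=\frac{n_a}{\pi_a}\big[M\circ Y_l+(M\circ Y_l)^\dagger\big],
\]
where $\circ$ is the entrywise product. The completing vectors have snapshot zero. The law of $\ket{w_b}$ is phase invariant and $\E\ket{w_b}\bra{w_b}=P_J/n_a$. By Lemma 1(a), this is a design.

{\it Three estimates.---} For all errors and all Hermitian $L$ with $\|L\|\le1$, we claim that
\begin{equation}
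\E\|\Xi\|_2^2\le\frac{Cd^3}k,\qquad \E\|[A_L,\sigma]\|_1\le C\sqrt k,\qquad \E\|A_L\|\le Cd\sqrt{\Lambda/k}.
\label{three}
\end{equation}
The eigenbasis contributes at most $2$, $0$ and $1$, respectively. For the first estimate, the other bases contribute at most
\[
C\sum_a\frac{n_a^2m_a}{\pi_a}\le\frac{Cd^2}k\sum_a\sqrt{2^ad}\le\frac{Cd^3}k .
\]

For the other two, fix $a$ and put $B_{jl}=M_{lj}L_{jl}$. Then $\Tr[L(M\circ Y_l)]=\Tr(BY_l)$, and every row and column of $B$ has norm at most $4$. Conditionally on $J$,
\[
\E\sum_b\|\bra{w_b}BP_{G_b}\|\le\sqrt{k_a}\,\big(\|P_JB\|_2^2/n_a\big)^{1/2}\le4\sqrt k .
\]
By Lemma 1(b), $\E\|[A_L,\sigma]\|_1\le96\sqrt k\sum_a2^a\lambda_{2^a}$. The last sum is at most $2$, because the eigenvalues are nonincreasing and sum to one. This gives the second estimate.

The coefficients of $F^{-1}\ket l$ are nonnegative and sum to $\sqrt2$, so $\|BF^{-1}\ket l\|\le4\sqrt2$. For a fixed vector $\ket y$, the overlap $\langle w_b|y\rangle$ is subgaussian with scale $C\|y\|/\sqrt{n_a}$. A union bound over the leaves shows that the index $a$ contributes at most $C\sqrt{n_am_a\ln(ed)}$ to $\E\|A_L\|$. There are at most $2\ln(ed)$ indices, which gives the third estimate.

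{\it Iteration.---} Start from $\sigma_0=\openone/d$. In stage $t=1,\dots,\lfloor\log_2(N+1)\rfloor$, apply the design built on $\sigma_{t-1}$ to $2^{t-1}$ copies. Let $\sigma_t$ be a state closest in trace norm to the average snapshot. This projection at most doubles the error. Put $e_t=(\E\|\sigma_t-\rho\|_1^2)^{1/2}$. Equations \eqref{bias} and \eqref{three}, with $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$ for the martingale part, give
\[
e_t\le C\sqrt{\frac{d^4}{k2^t}}+C\eta\sqrt k+C\eta d\sqrt{\Lambda/k}\,(\eta+e_{t-1}).
\]
If $k\ge C_0\Lambda d^2\eta^2$, with $C_0$ large enough, the coefficient of $\eta+e_{t-1}$ is at most $1/2$. Summing the geometric series, the final estimate has mean squared error at most $C[d^4/(kN)+k\eta^2]$.

If $C_0\Lambda d\eta^2\le1$, we may choose
\[
k=\min\Big\{d,\ \Big\lceil\frac{d^2}{\eta\sqrt N}+C_0\Lambda d^2\eta^2\Big\rceil\Big\},
\]
which gives ${\cal R}\le C({\cal E}+\Lambda d^2\eta^4)$. Otherwise $\Lambda^2d^2\eta^4\ge C_0^{-2}$, and the trivial bound ${\cal R}\le4$ suffices. This proves the upper bound in Theorem 1.

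\section{Lower bound for adaptive methods}

{\it The states.---} Let $P$ be a projector of rank $n=\lfloor d/2\rfloor$, and put $Z=2P-\openone$ and $R=(1-n/d)\openone+P$. Then $\Tr R=d$ and $\openone/2\le R\le2\openone$. Let ${\cal T}$ be the real space of Hermitian matrices with $ZXZ=-X$, with the Frobenius inner product. We consider the states
\[
\rho_X=(R+X)/d,\qquad X\in{\cal T},\quad\|X\|\le\epsilon\le1/4 .
\]
All states used below are at least $\openone/(4d)$. Since $I(\rho,\hat\rho)\ge\|\rho-\hat\rho\|_1^2/4$ \cite{FvG}, the argument proves the lower bounds in Theorems 1 and 2 together.

For $H\in{\cal T}$, the matrix $W=e^{ZH}$ is unitary, $\|W-\openone\|\le\|H\|$, and $[ZH,R]=-H$. Choose $H$ with $2n$ singular values equal to $\eta$. Measuring $\rho_0$ with the constant misalignment $W$ is the same as measuring $W\rho_0W^\dagger$ without error. These two states differ by $(2n/d)\sin\eta$ in trace norm. Hence
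\begin{equation}
{\cal R}\ge c\eta^2 .
\label{floor}
\end{equation}
Similarly, if all $2n$ singular values of $X$ equal $c/\sqrt N$, then $\rho_0^{\otimes N}$ and $\rho_X^{\otimes N}$ have fidelity at least $1/2$. This gives ${\cal R}\ge c/N$. These two bounds settle every bounded range of $d$, so we assume from now on that $d$ exceeds a large constant.

There are a constant $c_0>0$ and a finite set $\Omega\subset{\cal T}$ such that
\begin{equation}
\ln|\Omega|\ge c_0d^2,\qquad\|X\|\le\epsilon,\qquad\|X-X'\|_1\ge c_0\epsilon d\quad\text{for distinct }X,X'\in\Omega .
\label{packing}
\end{equation}
Indeed, at least half of the $n\times n$ sign matrices have norm at most $C\sqrt n$. A greedy choice gives $e^{n^2/8}/2$ of them at mutual Hamming distance at least $n^2/4$. Rescale them, use them as off-diagonal blocks, and apply $\|Y\|_1\ge\|Y\|_2^2/\|Y\|$.

\medskip
{\it One copy.---} We may assume that $E_i=\omega_i\Pi_i$, with rank-one projectors $\Pi_i$ and weights $\omega_i>0$. Every POVM has such a refinement, and an admissible error of the refinement induces an admissible error of the POVM. Put $r_i=\Tr(R\Pi_i)\in[1/2,2]$ and $\nu_i=\omega_ir_i$, so that $\sum_i\omega_i=\sum_i\nu_i=d$. Let $L^2(\nu)$ be the space of real vectors with norm $\|a\|^2=\sum_i\nu_ia_i^2$. On Hermitian matrices, define
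\[
(TY)_i=\frac{\Tr(Y\Pi_i)}{r_i},\qquad{\cal J}Y=\frac{RY+YR}2 .
\]
Then $T^\dagger a=\sum_ia_iE_i$. We write $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm of a linear map. Directly from the definitions,
\begin{equation}
|(TY)_i|\le2\|Y\|,\qquad\|T\|^2\le2,\qquad\|T\|_{\HS}^2\le2d .
\label{Tfacts}
\end{equation}
The operator ${\cal K}=T{\cal J}T^\dagger$ on $L^2(\nu)$ satisfies
\begin{equation}
0\le{\cal K}\le1,\qquad\Tr{\cal K}=d .
\label{GMK}
\end{equation}
The first relation follows from $\langle a,{\cal K}a\rangle=\Tr[R(T^\dagger a)^2]$ and $(T^\dagger a)^2\le\sum_ia_i^2E_i$. The second is $\sum_i\Tr(RE_i^2)/\nu_i=\sum_i\omega_i$. They are forms of the Braunstein-Caves \cite{BC} and Gill-Massar \cite{GM} inequalities.

Let $h=\eta/10$. For $H\in{\cal T}$ with $\|H\|\le h$, and for $b$ with $\max_i|b_i|\le h$, define the error
\[
K_i=\sqrt{E_i},\qquad K_i'=\sqrt{(1-b_i)E_i}\;S^{-1/2}W,\qquad S=\openone-T^\dagger b,\qquad W=e^{ZH}.
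\]
Then $\sum_iK_i'^\dagger K_i'=\openone$. The stacked isometries differ by at most $(1+h)^3-1\le\eta$, so Eq.~\eqref{model} holds. For an orthonormal basis the factors containing $b$ cancel, and $E_i'=W^\dagger E_iW$. In operator norm,
\[
S^{-1/2}W(R+X)W^\dagger S^{-1/2}=R+X-H+{\cal J}T^\dagger b+O(\eta^2+\eta\epsilon).
\]
Hence the actual outcome probabilities for $\rho_X$ are, uniformly in $i$,
\begin{equation}
q_i=\frac{\nu_i}d\Big(1+\big[TX-{\cal S}(H,b)\big]_i+O(\eta^2+\eta\epsilon)\Big),\qquad{\cal S}(H,b)=TH+(1-{\cal K})b .
\label{q}
\end{equation}
For any $h>0$, the part of the signal that such errors cannot cancel is measured by
\[
f_h(X)=\min\big\{\|TX-{\cal S}(H,b)\|^2:H\in{\cal T},\ \|H\|\le h,\ \max_i|b_i|\le h\big\}.
\]
This function is convex, and $f_h(xX)=x^2f_{h/x}(X)$ for $x>0$. Let $\Gamma$ be a standard Gaussian vector in ${\cal T}$.

\medskip\noindent{\bf Lemma 2.} {\it For every POVM as above and every $h>0$, we have $\E f_h(\Gamma)\le Cd/h^2$.}

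\medskip{\it Proof.---} We first cancel the signal exactly, ignoring the constraints. Let ${\cal P}$ be the spectral projector of ${\cal K}$ for eigenvalues above $1/2$. By Eq.~\eqref{GMK}, its rank is at most $2d$. Let ${\cal L}_1$ be the orthogonal projector in ${\cal T}$ onto the orthogonal complement of the kernel of ${\cal P}T|_{\cal T}$. Its rank is also at most $2d$, and $T(1-{\cal L}_1)$ maps ${\cal T}$ into $\ker{\cal P}$. On $\ker{\cal P}$, the operator $1-{\cal K}$ has an inverse of norm at most $2$. Define
\[
{\cal L}_2=(1-{\cal K})^{-1}T(1-{\cal L}_1),\qquad{\cal L}=({\cal L}_1,{\cal L}_2):{\cal T}\to{\cal T}\oplus L^2(\nu).
\]
Then ${\cal S}{\cal L}=T$ on ${\cal T}$. The vector $b={\cal L}_2X$ has norm at most $2\sqrt2\|X\|_2$ and satisfies $b=T[(1-{\cal L}_1)X+{\cal J}T^\dagger b]$. By Eq.~\eqref{Tfacts} and $\|{\cal J}\|\le2$,
\begin{equation}
|({\cal L}_2X)_i|\le18\|X\|_2\quad\text{for all }i,\qquad\text{and hence}\qquad\|{\cal L}\|_{\HS}^2\le Cd .
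\label{pointwise}
\end{equation}

We now impose the constraints. Let $\phi(x)=h\tanh(\kappa x/h)$, with $\kappa>0$ to be chosen. Apply $\phi$ to $z=(z_1,z_2)\in{\cal T}\oplus L^2(\nu)$ by functional calculus on $z_1$ and entrywise on $z_2$. Since $\phi$ is odd, $\phi(z_1)\in{\cal T}$. Thus $\phi(z)$ is an allowed pair $(H,b)$. The map $z\mapsto\phi(z)$ is the gradient of a smooth convex function. Therefore the equation
\begin{equation}
a+{\cal S}\phi(z)=T\Gamma,\qquad z={\cal S}^\dagger a,
\label{implicit}
\end{equation}
has a unique solution $a$, smooth in $\Gamma$. Its derivative is ${\cal N}T$, where ${\cal N}=[1+{\cal S}\phi'(z){\cal S}^\dagger]^{-1}\le1$. Moreover, $f_h(\Gamma)\le\|a\|^2$. Take the inner product of Eq.~\eqref{implicit} with $a$ and use Gaussian integration by parts:
\begin{equation}
\E\|a\|^2+\E\langle z,\phi(z)\rangle=\E\langle a,T\Gamma\rangle=\E\|{\cal N}^{1/2}{\cal S}{\cal L}\|_{\HS}^2 .
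\label{stein}
\end{equation}

Let $Q$ be the spectral projector of $z_1$ for eigenvalues of modulus above $h/\kappa$, and let $O=\{i:|(z_2)_i|>h/\kappa\}$. Put $\tau=\Tr Q+\sum_{i\in O}\nu_i$. Since $\tanh1>3/4$,
\[
\langle z,\phi(z)\rangle\ge\frac{3h^2}{4\kappa}\,\tau .
\]
The projector $Q$ commutes with $Z$. Hence ${\cal Q}(H,b)=(Q^\perp HQ^\perp,\,b\,1_{O^c})$, with $Q^\perp=\openone-Q$, is an orthogonal projector on ${\cal T}\oplus L^2(\nu)$. In the eigenbasis of $z_1$, the derivative $\phi'(z)$ multiplies matrix entries by divided differences of $\phi$ \cite{Bhatia}. These are nonnegative, and they are at least $\kappa/3$ on $[-h/\kappa,h/\kappa]$. The same bounds hold entrywise for the second component. Thus $\phi'(z)\ge\kappa{\cal Q}/3$, which implies $\|{\cal N}^{1/2}{\cal S}{\cal Q}\|^2\le3/\kappa$.

For the complementary part, note that $\|\Pi_i-Q^\perp\Pi_iQ^\perp\|_2^2\le2\Tr(Q\Pi_i)$. So the map $Y\mapsto T(Y-Q^\perp YQ^\perp)$ has squared Hilbert-Schmidt norm at most $\sum_i2(\omega_i/r_i)\Tr(Q\Pi_i)\le4\Tr Q$. Together with Eq.~\eqref{pointwise}, this gives $\|{\cal S}(1-{\cal Q}){\cal L}\|_{\HS}^2\le C_1\tau$, with $C_1$ universal. Splitting ${\cal L}={\cal Q}{\cal L}+(1-{\cal Q}){\cal L}$ in Eq.~\eqref{stein}, we find
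\[
\E\|a\|^2+\frac{3h^2}{4\kappa}\E\tau\le\frac{Cd}\kappa+2C_1\E\tau .
\]
For $\kappa=3h^2/(8C_1)$ the terms containing $\tau$ cancel, and the lemma follows. $\square$

\medskip
{\it Many copies.---} An adaptive method may align its settings with what it has learned, and the posterior distribution of $X$ is not Gaussian. The next lemma makes the posterior subgaussian at a controlled cost in entropy. It is a form of the optimality condition of rate-distortion theory \cite{Berger}, and is related to the measure decompositions of Ref.~\cite{Eldan}. For a distribution $\mu$ on $\Omega$ with mean $\bar\mu$ and Shannon entropy ${\rm Ent}(\mu)$, and for $\beta>0$, put
\[
\Phi(\mu)={\rm Ent}(\mu)-\beta\,\E_\mu\|X-\bar\mu\|_2^2 .
\]

\noindent{\bf Lemma 3.} {\it Every $\mu$ is a finite mixture $\sum_xt_x\mu_x$ such that $\sum_xt_x\Phi(\mu_x)\ge\Phi(\mu)$ and
\[
\E_{\mu_x}e^{\langle\theta,X-\bar\mu_x\rangle}\le e^{\|\theta\|_2^2/(4\beta)}\qquad\text{for all $x$ and all $\theta\in{\cal T}$.}
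\]}

{\it Proof.---} Choose a mixture with positive weights that maximizes $\sum_xt_x\Phi(\mu_x)$. It exists by continuity and Carath\'eodory's theorem. Let $\xi$ be a distribution on the support of $\mu_x$. For small $t>0$, we can split $\mu_x=t\xi+(1-t)\xi_t$, where $\xi_t=\mu_x+O(t)$. This lowers the average entropy by $tD(\xi\|\mu_x)+O(t^2)$, where $D$ is the relative entropy. It lowers the average variance by at least $t\|\bar\xi-\bar\mu_x\|_2^2$. Maximality therefore gives $D(\xi\|\mu_x)\ge\beta\|\bar\xi-\bar\mu_x\|_2^2$. By the Gibbs variational principle,
\[
\ln\E_{\mu_x}e^{\langle\theta,X-\bar\mu_x\rangle}=\max_\xi\big[\langle\theta,\bar\xi-\bar\mu_x\rangle-D(\xi\|\mu_x)\big]\le\frac{\|\theta\|_2^2}{4\beta}.\qquad\square
\]

We also use the convex form of Talagrand's comparison theorem \cite{vH}. It states that if a centered random vector $Y$ obeys $\Pr(|\langle v,Y\rangle|>y)\le2e^{-y^2/2}$ for all unit vectors $v$ and all $y\ge0$, then $\E f(Y)\le\E f(C\Gamma)$ for every convex $f$. By Lemma 3, it applies under $\mu_x$ to $Y=(X-\bar\mu_x)/\varsigma$, where $\varsigma^2=1/(2\beta)$. We take
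\[
\beta=\frac{c_0d}{4\epsilon^2},\qquad\varsigma^2=\frac{2\epsilon^2}{c_0d}.
\]

Draw $X$ uniformly from $\Omega$, and condition on the internal randomness of the method. Before each copy, the apparatus proceeds as follows. It computes the posterior $\mu$ of $X$ given all earlier refined outcomes and labels, and decomposes it by Lemma 3. It draws a new label $x$ with probability $t_x\mu_x(X)/\mu(X)$, so that the posterior becomes $\mu_x$. When it receives the setting, it applies the error $(H,b)$ that attains $f_h(X-\bar\mu_x)$, with $h=\eta/10$.

Let $\bar p$ be the ideal outcome distribution of $\rho_{\bar\mu_x}$, so that $\bar p_i\ge\nu_i/(2d)$. The conditional mutual information $\iota$ between $X$ and the new outcome is at most $\E D(q\|\bar p)\le\E\sum_i(q_i-\bar p_i)^2/\bar p_i$. For $\epsilon\ge\eta$, Eq.~\eqref{q} and the comparison theorem give
\begin{equation}
\iota\le\frac4d\,\E f_h(X-\bar\mu_x)+C\eta^2\epsilon^2\le\frac{C\varsigma^2}d\,\E f_{c\eta/\varsigma}(\Gamma)+C\eta^2\epsilon^2 .
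\label{leak}
\end{equation}
By Lemma 2, it follows that
\begin{equation}
\iota\le C\Big(\frac{\epsilon^4}{d^2\eta^2}+\eta^2\epsilon^2\Big).
\label{leak2}
\end{equation}
If the apparatus instead makes no error, then for every $\epsilon\le1/4$ we have
\begin{equation}
\iota\le\frac2d\,\E\|T(X-\bar\mu_x)\|^2\le4\varsigma^2\le\frac{C\epsilon^2}d .
\label{leak0}
\end{equation}

Drawing a label does not lower the expected value of $\Phi$. Observing an outcome lowers the expected entropy by $\iota$ and does not raise the expected variance. The initial variance is at most $d\epsilon^2$. So, if $\iota_*$ bounds $\iota$ at every step, the expected entropy of the final posterior is at least
\[
\ln|\Omega|-\frac{c_0d^2}4-N\iota_* .
\]
If $N\iota_*\le c_0d^2/4$, this is at least $\frac12\ln|\Omega|$. By Fano's inequality, every guess of $X$ is then wrong with probability at least $1/4$. By Eq.~\eqref{packing}, we conclude that ${\cal R}\ge c\epsilon^2$.

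By Eq.~\eqref{leak0}, the condition on $N\iota_*$ holds for $\epsilon^2=c\min\{1,d^3/N\}$. Next take $\epsilon^2=c\min\{1,d^2\eta/\sqrt N\}$. If $\epsilon<\eta$, Eq.~\eqref{floor} already gives ${\cal R}\ge c\epsilon^2$. Otherwise Eq.~\eqref{leak2} shows that the condition holds whenever $N\le\eta^{-6}$. Finally, if $\eta\le1/d$ and $N>\eta^{-6}$, then $d^2\eta/\sqrt N\le\eta^2$, and Eq.~\eqref{floor} again suffices. Combining the three terms completes the proofs of Theorems 1 and 2.

\section{Lower bound for nonadaptive methods}

Equation \eqref{floor} was proved with a static error, so we may again assume that $d$ is large. Conjugate $P$ and $\Omega$ by a Haar-random unitary $U$, which is revealed to the method only after the measurements. The settings are then independent of $U$. We claim that, for every fixed POVM and every $h>0$,
\begin{equation}
\E_U\E_\Gamma f_h(\Gamma)\le Cd^2e^{-ch}.
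\label{exp}
\end{equation}

Let $\Pi_{\cal T}Y=(Y-ZYZ)/2$ be the projection onto ${\cal T}$. The range of ${\cal L}_1$ is the image of the range of ${\cal P}$ under $\Pi_{\cal T}T^\dagger$. For $a$ in the range of ${\cal P}$ and $A=T^\dagger a$, we have $\Tr(RA^2)\ge\|a\|^2/2$. Therefore
\[
\|A\|_2^2\ge\tfrac14\|a\|^2,\qquad\|\Pi_{\cal T}A\|_2^2=\tfrac12\big[\|A\|_2^2-\Tr(AZAZ)\big].
\]
The quadratic form $a\mapsto\Tr(AZAZ)$ on $L^2(\nu)$ has squared Hilbert-Schmidt norm at most
\[
\zeta=4\sum_{i,j}\omega_i\omega_j\,[\Tr(\Pi_iZ\Pi_jZ)]^2 .
\]
It thus has at most $64\zeta$ eigenvalues above $1/8$. So $\|\Pi_{\cal T}T^\dagger a\|_2\ge\|a\|/4$ on a subspace of codimension at most $64\zeta$ in the range of ${\cal P}$. Consequently,
\[
{\cal L}_1\Gamma=\Pi_{\cal T}T^\dagger a+\Gamma',
\]
where $a$ is now a centered Gaussian vector with covariance at most $16$, and $\Gamma'$ is a standard Gaussian vector in a space of dimension at most $64\zeta$.

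For fixed unit vectors, $\bra\psi Z\ket{\psi'}$ is a $2$-Lipschitz function of $U$ whose mean has modulus at most $1/d$. By concentration on the unitary group \cite{Meckes}, its $L^p$ norm is at most $C\sqrt{p/d}$ for $p\ge1$. Hence the $L^p$ norm of $\zeta$ is at most $Cp^2$, and $\Pr(\|\Gamma'\|_2>y)\le Ce^{-cy}$.

For the other term, $\Pi_{\cal T}$ does not increase the operator norm. By Anderson's inequality \cite{Anderson}, the tail of $\|T^\dagger a\|$ only grows if the covariance of $a$ is raised to $16$ times the identity. Then $T^\dagger a=4\sum_i\gamma_i\sqrt{\omega_i/r_i}\,\Pi_i$, with independent standard normal $\gamma_i$. This Gaussian series has variance parameter $v=16\|\sum_i(\omega_i/r_i)\Pi_i\|\le32$. Its norm exceeds $y$ with probability at most $2de^{-y^2/(2v)}$ \cite{Tropp}. Altogether, $\Pr(\|{\cal L}_1\Gamma\|>h)\le Cde^{-ch}$.

Take $H={\cal L}_1\Gamma$ if its norm is at most $h$, and $H=0$ otherwise. Likewise, take $b_i=({\cal L}_2\Gamma)_i$ if its modulus is at most $h$, and $b_i=0$ otherwise. Since ${\cal S}{\cal L}=T$,
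\[
f_h(\Gamma)\le4\|{\cal L}_1\Gamma\|_2^2\,1_{\|{\cal L}_1\Gamma\|>h}+2\sum_i\nu_i({\cal L}_2\Gamma)_i^2\,1_{|({\cal L}_2\Gamma)_i|>h}.
\]
For the first term, use the Cauchy-Schwarz inequality and the fact that ${\cal L}_1$ has rank at most $2d$. For the second, use Eq.~\eqref{pointwise}. This proves Eq.~\eqref{exp}.

Now apply Lemma 3 only once, before the experiment. Keep the resulting $\bar\mu_x$ fixed, and for each setting use the error that attains $f_{\eta/10}(X-\bar\mu_x)$. For given $U$, $X$ and $x$, this error is static. The outcomes are conditionally independent, so their total information about $X$ is at most the sum of the bounds \eqref{leak}. For $\epsilon\ge\eta$, Eq.~\eqref{exp} shows that the average of this sum over $U$ and the settings is at most
\[
CN\epsilon^2\big(e^{-c\eta\sqrt d/\epsilon}+\eta^2\big).
\]
Take $\epsilon^2=c_2\min\{1,d\eta^2/\ln^2(e+N\eta^2)\}$, with $c_2$ a small constant. For $N\le d\eta^{-4}$, the last expression is at most $c_0d^2/4$. Fano's inequality then gives a mean squared error of at least $c\epsilon^2$, as before. If $\epsilon<\eta$, the same conclusion follows from the proof of Eq.~\eqref{floor}. This proves Theorem 3.

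\end{document}
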